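\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\diag}{\mathrm{diag}}

\title{Eigenproblems for equal-precision allocation\\ in multistage sampling with bounds at every stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weso\l owski and Wieczorkowski expressed the optimal equal-precision allocation in two-stage sampling through an eigenvector of a low-rank perturbation of a diagonal matrix. Their theorem needs a spectral assumption and positive variance coefficients, and its solution may ask for more units than a stratum contains. We extend it to any number of stages and budgets, with lower and upper bounds on every sample size, with negative coefficients allowed and with no spectral assumption. The optimal precision is the maximum of the largest eigenvalue over an explicit family of matrices of the same form. Under one budget, a single eigenproblem gives the exact optimum after $O(LN\log N)$ operations, for $N$ strata and $L$ stages. Under several budgets, repeated eigenproblems reach the optimal precision with a budget excess that decays geometrically, at a rate independent of the population. Such an iteration cannot be avoided: with two budgets and $H\ge4$ first-stage strata, no finite use of radicals and of eigenproblems of order below $(H-1)2^{H-2}$ gives the exact optimum in general.
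\end{abstract}

\section{Introduction}
Let a finite population be divided into $J$ subpopulations, each of them a union of strata. Suppose that stratum $h$ has $M_h$ primary sampling units (PSUs) with $N_h$ secondary units (SSUs) in each. We draw $x_h$ PSUs, and then $z_h$ SSUs from each selected PSU, by simple random sampling without replacement (SRSWOR). The squared coefficient of variation (CV) of the estimated total of subpopulation $j$ has the form
\begin{equation}\label{two}
T_j=\sum_{h\text{ in }j}\frac1{x_h}\Big(A_h+\frac{B_h}{z_h}\Big)-c_j .
\end{equation}
Given $m$ PSUs and $n$ SSUs, one wants $T_1,\ldots,T_J$ to be equal and as small as possible.

Building on Niemiro and Weso\l owski (2001), Weso\l owski and Wieczorkowski (2017), WW below, solved a general problem of this type. Their main result (Theorem 3.1 of the arXiv version) reads the allocation from an eigenvector of a matrix $aa^T+bb^T-\diag(c)$. It has three limitations. First, the matrix must have exactly one positive eigenvalue. Unless $a$ and $b$ are proportional, this fails once $m$ and $n$ are scaled down far enough. Second, every $A_h$ must be positive. But $A_h$ is a difference of two variance terms, and its expectation is zero when PSUs are formed at random. Third, the bounds $x_h\le M_h$ and $z_h\le N_h$ are not imposed, nor are the lower bounds needed for variance estimation.

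Later work has dealt with stages and with bounds separately. Khan and Weso\l owski (2019) carried the eigenproblem method to two and three stages under a single cost constraint, without bounds. Weso\l owski, Wieczorkowski and W\'ojciak (2022, 2024) gave finite exact algorithms for upper and for two-sided bounds, with one stage and $J=1$. The closest work we know is the recursive algorithm RDCA of W\'ojciak (2026), which treats several subpopulations under upper bounds, again with one stage and one budget. On the numerical side, convexity in the reciprocals of sample sizes is classical, see Kokan and Khan (1967) and Bethel (1989), and multistage problems can be solved approximately by conic programming, see Willems (2025). Our subject is the exact form of the optimum and what it takes to compute it.

We remove all three limitations, for any number of stages. Section 2 sets up the problem and solves it exactly under one budget. Section 3 contains the main result, Theorem \ref{main}, for any number of budgets. It also gives an iteration with a population-free geometric rate (Theorem \ref{iter}), and shows that the finite algorithms just mentioned have no counterpart for the problem of WW with upper bounds (Theorem \ref{nofinite}). Section 4 gives an example and Section 5 concludes. As in WW, sample sizes are real numbers.

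\section{Equal-precision allocation under a single budget}
We first state the problem in full generality, then solve its one-budget case and apply the solution to sampling.

\subsection{The minimization problem}
Let $E$ be a rooted forest with $N$ nodes on $L$ levels. Nodes stand for strata and levels for stages. We write $\ch(e)$ for the set of children of $e$ and $e^-$ for its parent, with $e^-=0$ for a root. The trees are grouped into nonempty sets $E_1,\ldots,E_J$, the subpopulations, and $R_j$ is the set of roots in $E_j$. The nodes are also partitioned into classes $F_1,\ldots,F_K$, one for each budget. The indices $j(e)$ and $k(e)$ are defined by $e\in E_{j(e)}\cap F_{k(e)}$.

An allocation assigns a size $x_e\in(0,\infty)$ to every node. We describe it by the products $y_e=x_ey_{e^-}$, where $y_0=1$. Given real $A_e,c_j$ and positive $\alpha_e,n_k$, put
$$
T_j(y)=\sum_{e\in E_j}\frac{A_e}{y_e}-c_j,\qquad C_k(y)=\sum_{e\in F_k}\alpha_ey_e .
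$$
Fix bounds $\ell_e\in[0,\infty)$ and $u_e\in(0,\infty]$ with $\ell_e\le u_e$, and let $1/\infty=0$. An allocation is {\em admissible} if $\ell_e\le x_e\le u_e$ for all $e$. It is {\em feasible} if also $C_k(y)\le n_k$ for all $k$. The problem is to find
\begin{equation}\label{P}
T^*=\min_{y\text{ feasible}}\ \max_{1\le j\le J}T_j(y)
\end{equation}
and the {\em optimal} allocations attaining it. Lower bounds can make equal precision impossible, which is why we minimize the maximum. By Lemma \ref{basic}, this solves the equal-precision problem whenever the latter is feasible.

Let $y_e^{\min}$ be the product of the lower bounds on the path from the root to $e$. Every admissible $y$ satisfies $y\ge y^{\min}$, and $y^{\min}$ is a limit of admissible allocations. Starting from the leaves, define
$$
\bar A_e=A_e+\sum_{f\in\ch(e)}\bar A_f/u_f .
$$
Throughout the paper we assume that
\begin{equation}\label{ass}
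\bar A_e\ge0,\quad \bar A_e+\ell_e>0\quad(e\in E),\qquad C_k(y^{\min})<n_k\quad(k=1,\ldots,K).
\end{equation}
In our applications the first condition holds automatically, whatever the signs of the $A_e$. The second then only asks for a positive lower bound in strata of zero variance. The third says that the budgets more than cover the lower bounds.

Let $T_j^-$ and $T_j^+$ be the infimum and supremum of $T_j$ over admissible allocations, and let $T^-=\max_jT_j^-$.

\begin{lemma}\label{basic}
We have $T_j^-=\sum_{e\in R_j}\bar A_e/u_e-c_j$. If $\ell_e>0$ throughout $E_j$ then $T_j^+=T_j(y^{\min})$, and otherwise $T_j^+=\infty$. The minimum in \eqref{P} is attained. The following are equivalent: some feasible allocation has $T_1=\ldots=T_J$; $T^*\le\min_jT_j^+$; some optimal allocation has $T_1=\ldots=T_J$.
\end{lemma}

\begin{proof}
The definition of $\bar A_e$ gives
\begin{equation}\label{id}
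T_j(y)=\sum_{e\in R_j}\frac{\bar A_e}{u_e}-c_j+\sum_{e\in E_j}\frac{\bar A_e}{y_{e^-}}\Big(\frac1{x_e}-\frac1{u_e}\Big).
\end{equation}
On admissible allocations, each term of the last sum is nonnegative and nonincreasing in every size. Letting $x\to u$ and $x\to\ell$ gives $T_j^-$ and $T_j^+$.

Feasible allocations exist by \eqref{ass}, and the budgets bound $y$ from above. If $\max_jT_j$ is also bounded above, then every $x_e$ stays away from zero, either because $\ell_e>0$ or by \eqref{id} and $\bar A_e>0$. So the minimum is attained by compactness.

A common value of the $T_j$ at a feasible allocation lies between $T^*$ and $\min_jT_j^+$. Conversely, let $T^*\le\min_jT_j^+$. Start from an optimal allocation and, in each $E_j$, move $x$ along the segment towards $\ell$ until $T_j=T^*$. No $C_k$ increases.
\end{proof}

The bounds will enter the eigenproblem through a change of coefficients. A {\em transfer} is a vector $\xi\in\mathbb R^E$ with $\xi_e\ge0$ whenever $\ell_e=0$. Put $\omega_e=\xi_e/u_e$ if $\xi_e\ge0$, and $\omega_e=\xi_e/\ell_e$ if $\xi_e<0$. Define
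\begin{equation}\label{tr}
A_e(\xi)=A_e-\xi_e+\sum_{f\in\ch(e)}\omega_f,\qquad c_j(\xi)=c_j-\sum_{e\in R_j}\omega_e .
\end{equation}
An allocation {\em agrees with $\xi$} on a set of nodes if, on that set, $\xi_e>0$ implies $x_e=u_e$ and $\xi_e<0$ implies $x_e=\ell_e$.

\begin{lemma}\label{trans}
For every transfer $\xi$ and every admissible $y$,
$$
T_j(y)\ge\sum_{e\in E_j}\frac{A_e(\xi)}{y_e}-c_j(\xi),
$$
with equality if and only if $y$ agrees with $\xi$ on $E_j$.
\end{lemma}

\begin{proof}
The difference of the two sides is $\sum_{e\in E_j}(\xi_e/x_e-\omega_e)/y_{e^-}$. Each term is nonnegative, and vanishes exactly when $y$ agrees with $\xi$ at $e$.
\end{proof}

We use the Perron--Frobenius theorem in the following form. If a symmetric matrix has nonnegative off-diagonal entries, then its largest eigenvalue has a nonnegative eigenvector, and every positive eigenvector belongs to this eigenvalue. If the off-diagonal entries are positive, this eigenvalue is simple and has a positive eigenvector.

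\subsection{Solution by one eigenproblem}
Let $K=1$ and write $C=C_1$, $n=n_1$. Let $[s]_\pm=\max(\pm s,0)$. Starting from the leaves, define for $t\ge0$
\begin{equation}\label{psi}
\psi_e(t)=\alpha_et^2-A_e+\sum_{f\in\ch(e)}\Big(\frac{[\psi_f(\ell_ft)]_+}{\ell_f}-\frac{[\psi_f(u_ft)]_-}{u_f}\Big),
\end{equation}
where a fraction with denominator $0$ or $\infty$ is omitted. By induction, $\psi_e$ is continuous, strictly increasing, unbounded and piecewise linear in $t^2$, and $\psi_e(0)=-\bar A_e$. It therefore has a unique zero $r_e\ge0$, and $r_e+\ell_e>0$ by \eqref{ass}. Starting from the roots, define for $v\ge0$
\begin{equation}\label{med}
y_e(v)=\med\big(\ell_ey_{e^-}(v),\ vr_e,\ u_ey_{e^-}(v)\big),\qquad y_0(v)=1,
\end{equation}
where $\med$ is the median, and its third argument is $\infty$ if $u_e=\infty$. Then $y(0)=y^{\min}$, and $y(v)$ is admissible for $v>0$.

An upward pass on derivatives followed by a downward pass of clipping is a known device in regression on trees, see Agarwal, Phillips and Sadri (2010) and Kolmogorov, Pock and Rol\'inek (2016). What matters here is that the same numbers $r_e$ serve for all $v$.

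\begin{theorem}\label{one}
Let $K=1$. In $O(LN\log N)$ arithmetic operations, comparisons and square roots one can decide whether $T^*=T^-$, and do the following.
\begin{enumerate}
\item[(i)] If $T^*=T^-$, compute an optimal allocation.
\item[(ii)] If $T^*>T^-$, compute the set $I=\{j:T_j^+>T^*\}$, vectors $p\in(0,\infty)^I$, $d\in\mathbb R^I$ and a number $\tilde n>0$ such that $T^*$ is the largest eigenvalue of
$$
D=pp^T/\tilde n-\diag(d).
$$
Normalize its eigenvector $v$ by $p^Tv=\tilde n$, and put $v_j=0$ for $j\notin I$. Then $y_e=y_e(v_{j(e)})$, $e\in E$, is the unique optimal allocation.
\end{enumerate}
In both cases the allocation obtained has $T_j=\min(T^*,T_j^+)$ for every $j$.
\end{theorem}

\begin{proof}
{\em Step 1: one subpopulation.} Fix $j$ and $v>0$, and consider allocations on $E_j$ only. We show that $y=y(v)$ is the unique admissible minimizer of
$$
\Phi(y')=v^2T_j(y')+\sum_{e\in E_j}\alpha_ey'_e .
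$$
Put $\eta_e=y_e/v$ and $\xi_e=-\psi_e(\eta_e)$. If $\xi_e>0$, then $\eta_e<r_e$, so $x_e=u_e$ by \eqref{med}. If $\xi_e<0$, then likewise $x_e=\ell_e$. Thus $\xi$ is a transfer and $y$ agrees with it.

For $f\in\ch(e)$ and $t=\eta_e$, the summand in \eqref{psi} equals $-\xi_f/\ell_f$ if $r_f<\ell_f\eta_e$, and $-\xi_f/u_f$ if $r_f>u_f\eta_e$. In the remaining case the summand and $\xi_f$ both vanish. So it always equals $-\omega_f$, and \eqref{psi} becomes $A_e(\xi)=\alpha_e\eta_e^2$. For admissible $y'$, Lemma \ref{trans} now gives
$$
\Phi(y')+v^2c_j(\xi)\ge\sum_{e\in E_j}\alpha_e\Big(\frac{y_e^2}{y'_e}+y'_e\Big)\ge2\sum_{e\in E_j}\alpha_ey_e,
$$
with equality throughout exactly when $y'=y$.

{\em Step 2: dependence on $v$.} By induction from the roots, $y_e(v)$ is continuous and nondecreasing, and $y_e(v)/v$ is nonincreasing. As $v$ grows, the median in \eqref{med} is therefore given by its first, second and third argument in this order, some possibly skipped. Each node contributes at most two switching points. Between consecutive switching points of $E_j$, each $y_e(v)$ is constant or proportional to $v$. On such an interval
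$$
\gamma_j(v):=\sum_{e\in E_j}\alpha_ey_e(v)=pv+q,\qquad \tau_j(v):=T_j(y(v))=p'/v-d,
$$
with $p\ge0$, and $p=0$ only if $y(v)$ is constant there. By Step 1, $s\mapsto v^2\tau_j(s)+\gamma_j(s)$ is minimal at $s=v$. Differentiation gives $p'=p$. Hence $\tau_j$ is continuous and nonincreasing, and its value determines $y(v)$ on $E_j$.

Step 1 also gives $\tau_j(v)\le T_j(y')+v^{-2}\sum_{e\in E_j}\alpha_ey_e'$ for every admissible $y'$. So $\tau_j(v)\to T_j^-$ as $v\to\infty$. On the first interval, either $p>0$ and $\tau_j(0+)=\infty$, or $y(v)=y^{\min}$ and $\tau_j=T_j^+$.

{\em Step 3: all subpopulations.} For $T>T^-$, let $Y(T)$ equal $y(v_j)$ on $E_j$, where $\tau_j(v_j)=\min(T,T_j^+)$. This is well defined by Step 2. It is the unique cheapest admissible allocation with $\max_jT_j\le T$: use Step 1 where $T<T_j^+$, and $y\ge y^{\min}$ elsewhere. Its cost $G(T)$ is continuous and nonincreasing, and tends to $C(y^{\min})<n$ as $T\to\infty$. The values of the $\tau_j$ at the switching points cut $(T^-,\infty)$ into at most $2N+1$ intervals, which we take open on the right. On each of them $I=\{j:T_j^+>T\}$ is constant, and
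\begin{equation}\label{G}
v_j=\frac{p_j}{T+d_j}>0\quad(j\in I),\qquad G(T)=q+\sum_{j\in I}\frac{p_j^2}{T+d_j},
\end{equation}
with constants $p_j>0$, $d_j$, $q$.

Suppose that $G(T)\le n$ for all $T>T^-$. Then the $v_j$ in \eqref{G} have finite limits as $T\downarrow T^-$. The limiting allocation is feasible and has $T_j=\min(T^-,T_j^+)$. This is case (i).

Otherwise $G(T)=n$ for some $T>T^-$. Then $Y(T)$ is the only feasible allocation with $\max_jT_j\le T$, so it is the unique optimum. It differs from $y^{\min}$, so $I\ne\emptyset$ and $T^*=T$. With $\tilde n=n-q$, \eqref{G} gives $p^Tv=\tilde n$ and
$$
(Dv)_j=p_j-d_jv_j=Tv_j .
$$
As $v$ is positive, $T$ is the largest eigenvalue of $D$, and it is simple. This is case (ii).

{\em Step 4: operation count.} The summand for $f$ in \eqref{psi} uses each break point of $\psi_f$ at most once and adds at most two. So $\psi_e$ has at most twice as many break points as $e$ has descendants, and there are $O(LN)$ in all. Sorting them and accumulating changes of slope gives all $\psi_e$ and $r_e$ in $O(LN\log N)$ operations. Each $y_e(\cdot)$ has at most $2L$ break points and is obtained from $y_{e^-}(\cdot)$ in $O(L)$ operations. Another sorting gives all $\gamma_j$ and $\tau_j$. One value of $G$, or its limit at $T^-$, then costs $O(N)$ operations. This decides between the two cases, and binary search finds the interval on which $G=n$.
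\end{proof}

\subsection{Application to multistage stratified simple random sampling}\label{app}
Suppose that subpopulations are divided into strata of PSUs, PSUs into strata of SSUs, and so on. Let $E$ be the set of all these strata. A stratum $f$ is a child of $e$ if it is one of the strata into which a unit of $e$ is divided. Stratum $e$ has $M_e$ units, and $S_e^2$ is the variance of their totals of the study variable. Whenever $e$ is reached, $x_e$ of its units are drawn by SRSWOR.

Let $P_e$ be the product of $M_f$ over the proper ancestors $f$ of $e$. Stratum $e$ is reached with probability $y_{e^-}/P_e$, so its expected sample size is $y_e/P_e$. Iterating the two-stage variance formula (S\"arndal, Swensson and Wretman (1992), Ch.~4) shows that the $\pi$-estimator of the total $t_j\neq0$ of subpopulation $j$ has squared CV
$$
T_j=\sum_{e\in E_j}\frac{W_e}{y_{e^-}}\Big(\frac1{x_e}-\frac1{M_e}\Big),\qquad W_e=\frac{P_eM_e^2S_e^2}{t_j^2}.
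$$
This is our model with
$$
A_e=W_e-\sum_{f\in\ch(e)}W_f/M_f,\qquad c_j=\sum_{e\in R_j}W_e/M_e .
$$
If $u_e\le M_e$ for all $e$, then $\bar A_e\ge W_e\ge0$ by induction. For a limit on the expected total cost, take $\alpha_e$ to be the unit cost in $e$ divided by $P_e$. Theorem \ref{one} then applies to every population, provided that $\ell_e>0$ where $S_e=0$ and that the budget exceeds the cost of the lower bounds. The priority weights $\kappa_j$ of Kozak, Zieli\'nski and Singh (2008) are included by dividing $W_e$ by $\kappa_{j(e)}$.

\section{Equal-precision allocation under several budgets}
Now $K$ is arbitrary. The case of WW is $K=L=2$, with one class for each stage. If some $y_e$ has to enter a further budget, we attach to $e$ a child in that class with $A=0$ and $\ell=u=1$. So overlapping budgets, such as stage totals together with a total cost, are covered too.

\subsection{General minimization problem}
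For nonempty $I\subset\{1,\ldots,J\}$, let $E_I=\bigcup_{j\in I}E_j$ and
$$
n_k(I)=n_k-\sum_{e\in F_k\setminus E_I}\alpha_ey_e^{\min}>0 .
$$
A {\em pair} $(I,\xi)$ consists of such a set and a transfer with $A_e(\xi)\ge0$ on $E_I$. For a pair, define $a_1,\ldots,a_K\in\mathbb R^I$ and a matrix by
$$
a_{k,j}=\frac1{\sqrt{n_k(I)}}\sum_{e\in E_j\cap F_k}\sqrt{\alpha_eA_e(\xi)},\qquad
D(I,\xi)=\sum_{k=1}^Ka_ka_k^T-\diag\big(c_j(\xi),\,j\in I\big).
$$
Let $\lambda(I,\xi)$ be the largest eigenvalue of $D(I,\xi)$.

\begin{theorem}\label{main}
Assume \eqref{ass}.
\begin{enumerate}
\item[(i)] We have
$$T^*=\max_{(I,\xi)}\lambda(I,\xi),$$
and the maximum is attained at a pair whose matrix has a positive eigenvector.
\item[(ii)] Let $(I,\xi)$ be any pair whose matrix has a positive eigenvector $v$. A feasible $y$ satisfies $\max_jT_j(y)=\lambda(I,\xi)$ if and only if
\begin{enumerate}
\item[(a)] $y$ agrees with $\xi$ on $E_I$;
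\item[(b)] for every $k$ with $a_k\ne0$ and every $e\in F_k\cap E_I$,
\begin{equation}\label{sol}
y_e=n_k(I)\,\frac{v_{j(e)}\sqrt{A_e(\xi)/\alpha_e}}{\sum_{f\in F_k\cap E_I}v_{j(f)}\sqrt{\alpha_fA_f(\xi)}}\,;
\end{equation}
\item[(c)] $T_j(y)\le\lambda(I,\xi)$ for $j\notin I$.
\end{enumerate}
In that case $y$ is optimal and $T_j(y)=T^*$ for all $j\in I$. Moreover, if $a_k\ne0$, then $C_k(y)=n_k$ and $y=y^{\min}$ on $F_k\setminus E_I$.
\end{enumerate}
In particular, for the pair in (i), the optimal allocations are exactly the feasible ones satisfying (a)--(c).
\end{theorem}

\begin{proof}
Let $y$ be feasible, $(I,\xi)$ a pair and $v\in\mathbb R^I$ a nonnegative unit vector. We have
\begin{equation}\label{bud}
\sum_{e\in F_k\cap E_I}\alpha_ey_e\le n_k(I),
\end{equation}
with equality exactly when $C_k(y)=n_k$ and $y=y^{\min}$ on $F_k\setminus E_I$. By Lemma \ref{trans}, and then the Cauchy--Schwarz inequality with \eqref{bud},
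\begin{equation}\label{chain}
\begin{split}
\max_jT_j(y)\ge\sum_{j\in I}v_j^2T_j(y)
&\ge\sum_{k=1}^K\sum_{e\in F_k\cap E_I}\frac{v_{j(e)}^2A_e(\xi)}{y_e}-\sum_{j\in I}v_j^2c_j(\xi)\\
&\ge\sum_{k=1}^K(a_k^Tv)^2-\sum_{j\in I}v_j^2c_j(\xi)=v^TD(I,\xi)v .
\end{split}
\end{equation}
Choosing a nonnegative eigenvector for the largest eigenvalue, we obtain $T^*\ge\lambda(I,\xi)$.

Let $v$ be positive. The second inequality in \eqref{chain} is an equality exactly under (a). In the third, a class with $a_k=0$ contributes zero to both sides. A class with $a_k\ne0$ gives equality exactly when \eqref{bud} is an equality and $y_e$ is proportional to $v_{j(e)}\sqrt{A_e(\xi)/\alpha_e}$ on $F_k\cap E_I$. So the third inequality is an equality exactly under (b).

We now prove (ii). The positive eigenvector $v$ belongs to $\lambda=\lambda(I,\xi)$, and we may normalize it. If $\max_jT_j(y)=\lambda$, then \eqref{chain} consists of equalities, and (a)--(c) follow. Conversely, (a) and (b) give for $j\in I$
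$$
T_j(y)=\sum_{e\in E_j}\frac{A_e(\xi)}{y_e}-c_j(\xi)=\sum_{k=1}^K\frac{a_{k,j}\,a_k^Tv}{v_j}-c_j(\xi)=\frac{(D(I,\xi)v)_j}{v_j}=\lambda .
$$
With (c) this gives $\max_jT_j(y)=\lambda\le T^*$, so $y$ is optimal. The last assertion of (ii) is the equality case of \eqref{bud}.

It remains to construct a maximizing pair. In the variables $w_e=1/y_e>0$ and $T$, problem \eqref{P} is to minimize $T$ subject to
$$
\sum_{e\in E_j}A_ew_e-c_j\le T,\qquad \sum_{e\in F_k}\frac{\alpha_e}{w_e}\le n_k,\qquad \frac{w_{e^-}}{u_e}\le w_e,\qquad w_e\le\frac{w_{e^-}}{\ell_e},
$$
where bounds with $u_e=\infty$ or $\ell_e=0$ are left out. The budget constraints are convex and can be met strictly, by \eqref{ass}. All other constraints are affine, whatever the signs of the $A_e$. Hence the Karush--Kuhn--Tucker conditions hold at an optimal $y$ (Rockafellar (1970), Theorems 28.2 and 28.3).

Denote the nonnegative multipliers of the four families by $\beta_j,\nu_k,\sigma_e,\sigma_e'$, with the value zero for omitted constraints. Put $\zeta_e=\sigma_e-\sigma_e'$. By complementary slackness, $\sigma_e>0$ implies $x_e=u_e$, and $\sigma'_e>0$ implies $x_e=\ell_e$. Stationarity can therefore be written as
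\begin{equation}\label{kkt}
\sum_j\beta_j=1,\qquad \beta_{j(e)}A_e-\zeta_e+\sum_{f\in\ch(e)}\frac{\zeta_f}{x_f}=\nu_{k(e)}\alpha_ey_e^2\quad(e\in E).
\end{equation}
Let $I=\{j:\beta_j>0\}$ and $v_j=\sqrt{\beta_j}$. Put $\xi_e=\zeta_e/\beta_{j(e)}$ on $E_I$ and $\xi_e=0$ elsewhere. Then $\xi$ is a transfer, $y$ agrees with it, and
\begin{equation}\label{prop}
v_{j(e)}^2A_e(\xi)=\nu_{k(e)}\alpha_ey_e^2\ge0,\qquad e\in E_I .
\end{equation}
Thus $(I,\xi)$ is a pair and (a) holds.

For $j\notin I$, \eqref{kkt} and complementary slackness are the sufficient optimality conditions for minimizing the convex function $\sum_{e\in E_j}\nu_{k(e)}\alpha_e/w_e$ under the bounds alone. Its infimum is $\sum_{e\in E_j}\nu_{k(e)}\alpha_ey_e^{\min}$. Hence $y=y^{\min}$ on $F_k\setminus E_I$ whenever $\nu_k>0$.

If $a_k\ne0$, then $\nu_k>0$ by \eqref{prop}. So $C_k(y)=n_k$, \eqref{bud} is an equality, and \eqref{prop} gives (b). Finally, $T_j(y)=T^*$ for $j\in I$ by complementary slackness. All of \eqref{chain} thus holds with equality, and $v^TD(I,\xi)v=T^*\ge\lambda(I,\xi)$. As $v$ is a unit vector, $\lambda(I,\xi)=T^*$ and $v$ is an eigenvector.
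\end{proof}

\begin{corollary}\label{free}
Let $\ell_e=0$, $u_e=\infty$ and $A_e>0$ for all $e$, and let some class meet every $E_j$. Put $I=\{1,\ldots,J\}$. Then $T^*=\lambda(I,0)$, and \eqref{sol} with $\xi=0$ is the unique optimal allocation. It has $T_1=\ldots=T_J$ and exhausts every budget.
\end{corollary}

\begin{proof}
The matrix $D(I,0)$ has positive off-diagonal entries, hence a positive eigenvector, and all $a_k$ are nonzero. Formula \eqref{sol} defines a feasible allocation, and (a) and (c) are void. Apply Theorem \ref{main}(ii).
\end{proof}

For $K=L=2$ this is the main theorem of WW without its assumption on the spectrum. (Second-stage terms with coefficient zero, to which their formula assigns size zero, are deleted first.)

\begin{remark}
WW prescribe the totals exactly. When all $a_k\ne0$ at the pair in (i), the optimum of \eqref{P} is unique and solves that version too. In general the budgets have to be upper limits, because with exact totals the problem is NP-hard, even for $J=1$ and $K=L=2$.

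To see this, take positive integers $q_1,\ldots,q_H,Q$. Give root $h$ the bounds $1$ and $u_h=1+q_h$ and the coefficient $-u_h$. Give it one child, with bounds $0$ and $R=1+\max_hu_h$ and coefficient $R^2$. Let $\alpha_e=1$ and $c_1=0$, and let the stage totals be $H+Q$ and $HR$. Then \eqref{ass} holds. On $[1,u_h]$ we have $-u_h/x\ge x-1-u_h$, with equality only at the end points. The children contribute at least $HR$ to $T_1$, with equality for the admissible choice $y_e=R$. So the value $Q-\sum_hu_h+HR$ is a lower bound for $T_1$, attained exactly when some of the $q_h$ sum to $Q$. This is the subset sum problem.
\end{remark}

\subsection{Computation by repeated eigenproblems}
Let $K\ge2$. We merge the budgets into one, as in the surrogate duality of Greenberg and Pierskalla (1970), and choose the weights by the centre of gravity rule of Levin (1965) and Newman (1965).

Let $\Delta_0$ be the simplex of probability vectors in $\mathbb R^K$. Step $s=1,\ldots,t$ is as follows.
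\begin{enumerate}
\item Let $\mu^s$ be the centroid of $\Delta_{s-1}$. Its coordinates are positive.
\item Let $y^s$ be given by Theorem \ref{one} for the budget $\sum_k\mu_k^sC_k(y)/n_k\le1$. Put $g^s_k=C_k(y^s)/n_k$.
\item Put $\Delta_s=\{\mu\in\Delta_{s-1}:\mu^Tg^s\ge1\}$. Stop early if all $g^s_k\le1$, or if $\Delta_s$ has $(K-1)$-dimensional volume zero.
\end{enumerate}
At the end, choose probabilities $\theta_s$ on the steps performed to minimize $\max_k\sum_s\theta_sg_k^s$. The size of this linear program depends only on $K$ and $t$. Define $\hat y$ by $1/\hat y_e=\sum_s\theta_s/y_e^s$.

\begin{theorem}\label{iter}
Let $\delta_K=\big(1-(1-1/K)^{K-1}\big)^{1/(K-1)}$, so that $\delta_2=1/2$. The allocation $\hat y$ is admissible, and
$$
\max_jT_j(\hat y)\le T^*,\qquad C_k(\hat y)\le\frac{n_k}{1-\delta_K^{\,t}},\quad k=1,\ldots,K .
$$
If some feasible allocation has equal precisions, then so has $\hat y$.
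\end{theorem}

\begin{proof}
Every feasible allocation meets each merged budget, so $\max_jT_j(y^s)\le T^*$. If equal precision is feasible, then $T^*\le\min_jT_j^+$, and each $y^s$ has equal precisions by Theorem \ref{one}. The bounds and the $T_j$ are affine in $1/y$, so these properties and admissibility pass to $\hat y$.

Let $\rho$ be the value of the linear program. A harmonic mean does not exceed the arithmetic mean, so $C_k(\hat y)\le\rho n_k$. We may assume $\rho>1$. By the minimax theorem there is $\mu^\circ\in\Delta_0$ with $(\mu^\circ)^Tg^s\ge\rho$ for all $s$. Since $g^s\ge0$, every $\Delta_s$ contains the simplex
$$
\rho^{-1}\mu^\circ+(1-\rho^{-1})\Delta_0 .
$$
Also, each $g^s$ has a coordinate above $1$. So the procedure did not stop early.

As $(\mu^s)^Tg^s\le1$, the function $\mu^Tg^s$ is not constant on $\Delta_0$, and $\Delta_s$ lies on one side of a hyperplane through $\mu^s$. By Gr\"unbaum (1960), each side of a hyperplane through the centroid of a $(K-1)$-dimensional convex body carries at least the fraction $(1-1/K)^{K-1}$ of its volume. Therefore
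$$
(1-\rho^{-1})^{K-1}\le\frac{\mathrm{vol}\,\Delta_t}{\mathrm{vol}\,\Delta_0}\le\delta_K^{\,t(K-1)},
$$
that is, $\rho\le1/(1-\delta_K^{\,t})$.
\end{proof}

\begin{remark}
For $K=2$ the weights are found by bisection. With the totals $m=1872$ and $n=13676$ of the survey studied in WW, $14$ eigenproblems bring each excess below one sampling unit, whatever the population. If no excess is allowed, run the procedure with the budgets $(1-\delta_K^{\,t})n_k$, provided that they satisfy \eqref{ass}. The result is feasible and at least as precise as the optimum for the reduced budgets.
\end{remark}

\subsection{Why finitely many eigenproblems do not suffice}
One eigenproblem of order at most $J$ is enough with bounds and one budget (Theorem \ref{one}), and with several budgets and no bounds (Corollary \ref{free}). We show that this breaks down with two budgets and upper bounds. The use of Galois theory to exclude exact solutions of an optimization problem follows Bajaj (1988).

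Call a field {\em $d$-elementary} if it arises from $\mathbb Q$ in finitely many steps, each adjoining a radical, or a root of a polynomial of degree less than $d$, over the current field. A finite computation from rational data stays in such a field if it uses only arithmetic, comparisons, radicals and eigenproblems of order less than $d$.

\begin{theorem}\label{nofinite}
Let $H\ge4$ and $d=(H-1)2^{H-2}$. There is an instance of \eqref{two} with $J=1$, $H$ strata, rational data, $A_h,B_h>0$ and constraints
$$
\sum_hx_h\le m,\qquad \sum_hx_hz_h\le n,\qquad x_h\le M_h,\qquad z_h\le N_h,
$$
with the following property. The optimal allocation is unique and exhausts both budgets, and no $d$-elementary field contains all its coordinates.
\end{theorem}

The proof uses two published results.
\begin{itemize}
\item {\em Uniform position.} For an irreducible complex curve of degree $d$ in $\mathbb P^r$, $r\ge2$, lying in no hyperplane, the monodromy group of the general hyperplane section is the symmetric group $S_d$ (Arbarello et al.\ (1985), Ch.~III.1). It is the Galois group of that section over the function field of the space of hyperplanes (Harris (1979)).
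\item {\em Quantitative Hilbert irreducibility.} A finite Galois extension of $\mathbb Q(s_1,\ldots,s_H)$ keeps its Galois group under specialization at all but $O(X^{H-1/2}\log X)$ integer points of $[-X,X]^H$. This bound is due to S.~D.~Cohen, see Serre (2008), Ch.~3.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{nofinite}]
{\em Step 1: the instance.} Fix positive integers $m$ and $M_h\ge m$. Put $n=3m$, $N_h=2h$ and $\varepsilon=1/(1+4H)$. For $s\in(0,\infty)^H$, let
$$
A_h=\varepsilon s_h^2,\qquad B_h=(1-\varepsilon)N_hs_h^2,\qquad c_1=\sum_hs_h^2/M_h .
$$
These correspond to positive between-PSU and within-PSU variances. Define
$$
\phi_s(\theta)=\sum_{h=1}^H\frac{s_h(N_h-3)}{\sqrt{1+\theta N_h}},\qquad\theta>0 .
$$
Every term of $\sqrt{1+3\theta}\,\phi_s(\theta)$ is strictly decreasing in $\theta$. As $N_1<3<N_2$, some positive $s$ has $\phi_s(3/2)=0$. So the open cone $\mathcal C=\{s>0:\phi_s(1)>0>\phi_s(2)\}$ is nonempty.

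For $s\in\mathcal C$, let $\theta\in(1,2)$ be the zero of $\phi_s$, and put
\begin{equation}\label{xh}
x_h=\frac{s_h}{\sqrt{\mu(1+\theta N_h)}},\qquad z_h=N_h,
\end{equation}
with $\mu>0$ chosen so that $\sum_hx_h=m$. Then $\sum_hx_hz_h=3m$, so the allocation is feasible. Let $h'$ be the child of root $h$. Take $\xi_h=0$ and $\xi_{h'}=N_hs_h^2\big((1+\theta N_h)^{-1}-\varepsilon\big)>0$. By \eqref{tr},
$$
A_h(\xi)=\mu x_h^2,\qquad A_{h'}(\xi)=\mu\theta(x_hz_h)^2 .
$$
Conditions (a)--(c) of Theorem \ref{main} hold with $v=1$, and $a_1,a_2\ne0$. Hence \eqref{xh} is the unique optimum.

{\em Step 2: a curve.} Let $\Gamma\subset\mathbb P^{H-1}$ be the closure of the set of points $[t_1:\ldots:t_H]$ with $t_h^{-2}=1+\theta N_h$ for all $h$ and some $\theta\in\mathbb C$. It is defined over $\mathbb Q$. The ratio $t_2/t_1$ determines $\theta$, and $2^{H-1}$ points lie over a general $\theta$. The functions
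$$
(t_h/t_1)^2=\frac{1+\theta N_1}{1+\theta N_h},\qquad h=2,\ldots,H,
$$
have distinct simple poles, so they are multiplicatively independent modulo squares in $\mathbb C(\theta)$. Their square roots therefore generate an extension of degree $2^{H-1}$, and $\Gamma$ is irreducible.

On the normalization of $\Gamma$, the function $t_h/t_1$, $h\ge2$, has poles only over $\theta=-1/N_h$. There are $2^{H-2}$ such points, each with ramification index two, and the poles are simple. These sets of poles are disjoint for different $h$. Thus $1,t_2/t_1,\ldots,t_H/t_1$ are linearly independent, and their general linear combination has $d$ poles. So $\Gamma$ lies in no hyperplane and has degree $d$.

{\em Step 3: the Galois group.} The point $[x_1/s_1:\ldots:x_H/s_H]$ lies on $\Gamma$ and on the hyperplane $\sum_hs_h(N_h-3)t_h=0$. For indeterminate $s$ this is the general hyperplane, since no $N_h$ equals $3$. By uniform position, the Galois group of its $d$ intersection points with $\Gamma$ is $S_d$ over $\mathbb C(s)$, and hence over $\mathbb Q(s)$.

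The cone $\mathcal C$ contains a positive proportion of the integer points of large cubes $[-X,X]^H$. By Hilbert irreducibility we can fix an integer $s\in\mathcal C$ for which the intersection consists of $d$ distinct points with Galois group $S_d$ over $\mathbb Q$.

Suppose that a $d$-elementary field contains all $x_h$, and let $G$ be the Galois group of its normal closure over $\mathbb Q$. This closure is built by successively adjoining splitting fields of binomials and of polynomials of degree less than $d$. So every composition factor of $G$ is cyclic or has order at most $(d-1)!$. But the closure contains the coordinate ratios of one intersection point, and therefore of all of them. Thus $S_d$ is a quotient of $G$. Since $d\ge12$, the alternating group is a noncyclic composition factor of $G$, of order $d!/2>(d-1)!$. This is a contradiction.
\end{proof}

\subsection{Application to stratified multistage sampling}
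In the scheme of Section \ref{app}, let $F_k$ consist of the strata of stage $k$, and let $\alpha_e=1/P_e$. Then $C_k$ is the expected number of units selected at stage $k$. Theorems \ref{main} and \ref{iter} give the optimal allocation under a separate limit for each of the $L$ stages.

They also cover the four two-stage schemes of Section 3.2 of WW. These use SRSWOR or the Hartley--Rao scheme (with its approximate variance) at the first stage, and second-stage sizes that are either free or common to a first-stage stratum. In each scheme a first-stage coefficient has the form
$$A_h=W_h-\sum_gb_g/N_g,\qquad W_h,b_g\ge0,$$
where $g$ runs over the second-stage strata in $h$ and $N_g$ are their sizes. The children of $h$ carry the coefficients $b_g$, or a single child carries their sum. If the second-stage upper bounds do not exceed the corresponding $N_g$, then $\bar A_h\ge W_h\ge0$. So the hypothesis $\gamma_{j,h}>0$, made in all four theorems of WW, is no longer needed. In the Hartley--Rao scheme, taking $u_h$ to be the reciprocal of the largest relative PSU size also keeps all inclusion probabilities at most one.

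\section{A numerical example}
The following artificial instance of \eqref{two} can be checked by hand. There are two subpopulations with two strata each. The budgets are $m=80$ and $n=320$, and the bounds are $2\le x_h\le M_h$ and $2\le z_h\le N_h$. Coefficients are in units of $10^{-5}$, and $h'$ denotes the child of $h$. The constants $c_j=\sum_{h\text{ in }j}(A_h+B_h/N_h)/M_h$ are $308$ and $43$. Since $A_1<0$, the formula of WW is not defined.

\begin{table}[htbp]
\centering\small
\begin{tabular}{cc|rrrr|rrrr|rr}\hline
$j$&$h$&$M_h$&$N_h$&$A_h$&$B_h$&$\xi_h$&$\xi_{h'}$&$A_h(\xi)$&$A_{h'}(\xi)$&$x_h$&$z_h$\\ \hline
1&1&60&8&$-400$&22400&0&16000&1600&6400&10&8\\
1&2&10&20&2500&3600&900&0&1600&3600&10&6\\
2&3&267&20&4000&100&0&$-800$&3600&900&30&2\\
2&4&135&20&3600&3600&0&0&3600&3600&30&4\\ \hline
\end{tabular}
\caption{Data, a maximizing transfer and the optimal allocation.}
\end{table}

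For $I=\{1,2\}$ and the transfer in Table 1, we have $c(\xi)=(218,43)$, $a_1=(80,120)^T/\sqrt{80}$ and $a_2=(140,90)^T/\sqrt{320}$. Hence
$$
D(I,\xi)=\frac1{16}\begin{pmatrix}-1228&2550\\2550&2597\end{pmatrix},\qquad D(I,\xi)\binom12=242\binom12 .
$$
Formula \eqref{sol} gives the last two columns of the table. This allocation is feasible and agrees with $\xi$. By Theorem \ref{main} it is the unique optimum, and both CVs equal $\sqrt{0.00242}\approx4.9\%$. Three kinds of bound are active: all SSUs of the selected PSUs are taken in stratum 1, all PSUs are taken in stratum 2, and the second-stage size is minimal in stratum 3.

\section{Conclusions}
The eigenvector formula for equal-precision allocation remains valid for any number of stages and budgets under two-sided bounds, once the variance coefficients are modified by a transfer along the active bounds. Subpopulations that are more precise than required are charged only for their lower bounds. Under one budget, the exact optimum takes one eigenproblem and, for a fixed number of stages, nearly linear preparation. Under two budgets, finitely many eigenproblems of moderate order cannot give it in general, but repeated eigenproblems give the optimal precision with a geometrically small budget excess.

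We have not treated integer sample sizes, several study variables, or subpopulations that cut across PSUs.

\vspace{8mm}\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc Agarwal, P.K., Phillips, J.M., Sadri, B.} Lipschitz unimodal and isotonic regression on paths and trees. {\em Proc. LATIN 2010}; arXiv:0912.5182.
\item {\sc Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J.} {\em Geometry of Algebraic Curves}, Vol.~I. Springer, New York, 1985.
\item {\sc Bajaj, C.} The algebraic degree of geometric optimization problems. {\em Discrete Comput. Geom.} {\bf 3} (1988), 177--191.
\item {\sc Bethel, J.} Sample allocation in multivariate surveys. {\em Survey Meth.} {\bf 15} (1989), 47--57.
\item {\sc Greenberg, H.J., Pierskalla, W.P.} Surrogate mathematical programming. {\em Oper. Res.} {\bf 18} (1970), 924--939.
\item {\sc Gr\"unbaum, B.} Partitions of mass-distributions and of convex bodies by hyperplanes. {\em Pacific J. Math.} {\bf 10} (1960), 1257--1261.
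\item {\sc Harris, J.} Galois groups of enumerative problems. {\em Duke Math. J.} {\bf 46} (1979), 685--724.
\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Stat. Anal.} {\bf 103} (2019), 563--592.
\item {\sc Kokan, A.R., Khan, S.} Optimum allocation in multivariate surveys: an analytical solution. {\em J. Royal Statist. Soc. B} {\bf 29} (1967), 115--125.
\item {\sc Kolmogorov, V., Pock, T., Rol\'inek, M.} Total variation on a tree. {\em SIAM J. Imaging Sci.} {\bf 9} (2016); arXiv:1502.07770.
\item {\sc Kozak, M., Zieli\'nski, A., Singh, S.} Stratified two-stage sampling in domains: sample allocation between domains, strata and sampling stages. {\em Statist. Probab. Lett.} {\bf 78} (2008), 970--974.
\item {\sc Levin, A.Yu.} On an algorithm for the minimization of convex functions. {\em Soviet Math. Dokl.} {\bf 6} (1965), 286--290.
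\item {\sc Newman, D.J.} Location of the maximum on unimodal surfaces. {\em J. ACM} {\bf 12} (1965), 395--398.
\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision optimal allocation in two-stage sampling. {\em Appl. Math.} {\bf 28} (2001), 73--82.
\item {\sc Rockafellar, R.T.} {\em Convex Analysis}. Princeton Univ. Press, 1970.
\item {\sc S\"arndal, C.-E., Swensson, B., Wretman, J.} {\em Model Assisted Survey Sampling}. Springer, New York, 1992.
\item {\sc Serre, J.-P.} {\em Topics in Galois Theory}, 2nd ed. A K Peters, Wellesley, 2008.
\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. {\em Comm. Statist. Theory Meth.} {\bf 46} (2017), 2212--2231; arXiv:1503.08686.
\item {\sc Weso\l owski, J., Wieczorkowski, R., W\'ojciak, W.} Optimality of the recursive Neyman allocation. {\em J. Survey Statist. Meth.} {\bf 10} (2022); arXiv:2105.14486.
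\item {\sc Weso\l owski, J., Wieczorkowski, R., W\'ojciak, W.} Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata. {\em Survey Meth.} {\bf 50} (2024); arXiv:2304.07034.
\item {\sc Willems, F.} {\em MOSAlloc: Constraint Multiobjective Sample Allocation}. R package, CRAN. Underlying theory (2025): doi:10.25353/ubtr-9200-484c-5c89.
\item {\sc W\'ojciak, W.} {\em stratallo: Optimum Sample Allocation in Stratified Sampling}. R package, version 3.0.1, CRAN, 2026.
\end{enumerate}
\end{document}
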